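# Limits of Symmetric Convex Regularization for Robust Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Liu, Toh and Zhou combined max-norm and nuclear-norm regularization to complete a low-rank matrix under unknown, non-uniform sampling. We ask how much a different convex penalty could gain. The target is a $d\times d$ matrix of rank $r$ with entries bounded by one, observed at $n$ random positions with standard Gaussian noise. Each entry has sampling probability at least $1/(\nu d^2)$, and each row and column at most $L/d$. Let $\nu,L\ge2$, $\nu L\gtrsim\log d$ and $rd\log^2d\lesssim n\lesssim d^2$. We prove that least squares with any convex penalty invariant under signed row permutations has worst-case prediction error at least of order $\min\{\nu Lrd/n,\sqrt{rd/n}\}$. If the estimate has max-norm $O(\sqrt r)$, its worst-case mean squared error per entry is at least of order $\min\{\nu^2Lrd/n,\nu\sqrt{rd/n},1\}$. The hybrid estimator attains both rates up to a factor $\log d$. The restriction in the second bound cannot be dropped. For $n\le d^{3/2}$ we construct a symmetric convex penalty, with no claim of computational efficiency, whose error per entry is $O(\nu rd\log^3d/n)$ for every $L$. It achieves this by fitting the noise, and we show that such overfitting is necessary.

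## 1 Introduction

In matrix completion, a low-rank matrix $M^0\in\mathbb R^{d\times d}$ is estimated from $n$ noisy entries whose positions follow a distribution $\Pi$. In applications such as collaborative filtering, $\Pi$ is unknown and far from uniform. Two parameters commonly measure this: every entry has probability at least $1/(\nu d^2)$, and every row and column has probability at most $L/d$. Throughout, the noise is standard Gaussian and the entries of $M^0$ are bounded by one.

The two standard convex surrogates for the rank have different guarantees. For rank $r$, the nuclear norm gives a mean squared error per entry of order $\nu^2Lrd\log d/n$ (Klopp, 2014). Liu and Weng (2024) remove the logarithm under further assumptions, but the factor $\nu^2$ and a dependence on $L$ remain. The max-norm gives a bound free of $L$, at the slow rate $\nu\sqrt{rd/n}$ (Cai and Zhou, 2016). Fang et al. (2018) propose the hybrid estimator
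$$
\operatorname*{argmin}_{\|M\|_\infty\le 1,\ \|M\|_{\max}\le R}\ \frac1n\sum_{t=1}^n(Y_t-M_{e_t})^2+\mu\|M\|_*, \tag{1.1}
$$
where $e_t$ is the position of the $t$-th observation. With suitable tuning it attains the better of the two bounds. Up to a factor $\log d$, its prediction error and its error per entry are at most of order
$$
\psi_P=\min\Big\{\nu L\frac{rd}{n},\ \sqrt{\frac{rd}{n}}\Big\},
\qquad
\psi_F=\min\Big\{\nu^2L\frac{rd}{n},\ \nu\sqrt{\frac{rd}{n}},\ 1\Big\}. \tag{1.2}
$$

These rates can be much worse than what is statistically possible. A quasi-Bayesian estimator has prediction error $rd/n$, up to logarithms, for every $\Pi$ (Mai and Alquier, 2015). One might therefore hope to improve (1.2) by a sharper analysis, better tuning, a third norm, or a tighter convex relaxation of the rank.

Existing lower bounds leave these possibilities open. The bound of Cai and Zhou (2016) concerns the whole max-norm ball, which contains matrices of much larger rank. The example of Salakhutdinov and Srebro (2010) concerns the unweighted nuclear norm. It motivated penalties adapted to the marginals of $\Pi$ (Foygel et al., 2011, 2012), and the weighted nuclear norm does attain the fast rate when $\Pi$ is a product distribution (Negahban and Wainwright, 2012).

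We make two contributions. First, we prove that the rates (1.2) are sharp for a large class of methods, provided $\nu,L\ge 2$, $\nu L\gtrsim\log d$ and $rd\log^2d\lesssim n\lesssim d^2$ (Theorem 4.2). Least squares with any symmetric convex penalty has worst-case prediction error $\gtrsim\psi_P$. If its output has max-norm $O(\sqrt r)$, it also has worst-case error per entry $\gtrsim\psi_F$. The penalty may be intractable and may use the true marginals of $\Pi$. For the hybrid estimator, the result holds for all tuning parameters simultaneously (Corollary A.1). In particular, the slow rate occurs for rank-one matrices even when every entry has at least half of its uniform probability.

Second, we show that a symmetric convex penalty can beat $\psi_F$, though only by overfitting. For $n\le d^{3/2}$, one fixed penalty has error per entry $O(\nu rd\log^3d/n)$ for all $\nu$ and $L$ (Theorem 5.1). It nearly interpolates the data. Theorem 4.1 quantifies the max-norm and prediction error that any such improvement must cost.

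The closest earlier results concern linear regression. Zhang et al. (2017) prove slow-rate lower bounds for coordinate-separable penalties. Bellec (2018) analyzes convex estimators through the tension between suppressing noise and biasing the signal, which also underlies our proof. Celentano and Montanari (2022) establish barriers for convex penalties under Gaussian designs, and Oymak et al. (2015) show limits of combining norms for simultaneously structured signals. Cheng et al. (2022) show that near-interpolation can be necessary for optimal prediction.

**Notation.** We write $[d]=\{1,\dots,d\}$ and denote matrix positions by $e=(i,j)$. The Frobenius, nuclear, entrywise $\ell_1$ and entrywise $\ell_\infty$ norms are $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The max-norm $\|M\|_{\max}$ is the minimum, over factorizations $M=UV^T$, of the largest row length of $U$ times the largest row length of $V$. We set $\varepsilon=rd/n$ and assume $d\ge2$.

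**Paper Organization.** Section 2 defines the class of estimators. Section 3 constructs the hard instance, and Section 4 derives the lower bounds. Section 5 presents the interpolating estimator, and Section 6 concludes. Appendix A treats continuous tuning parameters.

## 2 Preliminaries and Problem Formulation

Let $\mathcal M_r$ be the set of $d\times d$ matrices with rank at most $r$ and $\|M\|_\infty\le1$. For $M^0\in\mathcal M_r$ we observe
$$
Y_t=M^0_{e_t}+\xi_t,\qquad t\in[n],
$$
together with the positions $e_t$. Here $e_t\sim\Pi=(\pi_e)$ and $\xi_t\sim N(0,1)$ are all independent. Let $\mathcal S(\nu,L)$ be the set of distributions with $\pi_e\ge1/(\nu d^2)$ for all $e$ and with all row and column marginals at most $L/d$.

The prediction error of $M$ is $\|M-M^0\|_\Pi^2=\sum_e\pi_e(M_e-M^0_e)^2$. For $\Pi\in\mathcal S(\nu,L)$, the error per entry satisfies
$$
d^{-2}\|M-M^0\|_F^2\le\nu\|M-M^0\|_\Pi^2. \tag{2.1}
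$$

**Definition 2.1.** A *penalty* is a convex, lower semicontinuous function $\Phi:\mathbb R^{d\times d}\to[0,\infty]$ that is not identically infinite. It is *symmetric* for $\Pi$ if its value is unchanged by reversing the sign of a row, and by exchanging two rows of equal marginal probability. A *near-minimizer* for $\Phi$ is a matrix $\widehat M$ with $F(\widehat M)\le\inf F+1$, where
$$
F(M)=\frac12\sum_{t=1}^n(Y_t-M_{e_t})^2+\Phi(M). \tag{2.2}
$$

Symmetric penalties include the max-norm, the Schatten and entrywise $\ell_p$ norms, the constraints defined by their balls, and nonnegative combinations of these. They include nuclear norms weighted by the marginals of $\Pi$. They also include the constraint $M\in\operatorname{conv}\mathcal M_r$, the tightest convex relaxation of the model. No column symmetry is required.

We compare our results with the following known bound. Let $d\log^2d\lesssim n\le d^2$ and $\Pi\in\mathcal S(\nu,L)$. Take $R=\sqrt r$ in (1.1), and choose $\mu$ according to $(d,r,n,\nu,L)$. With probability $1-O(1/d)$,
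$$
\|\widehat M-M^0\|_\Pi^2\lesssim\min\{\nu L\varepsilon\log d,\ \sqrt\varepsilon\}. \tag{2.3}
$$
The first term is obtained in the proof of Theorem 4.1(ii) of Fang et al. (2018), with $\mu\asymp\sqrt{L\log d/(dn)}$. The value of $\mu$ stated in their arXiv version omits the factor $\sqrt{\log d/n}$ used in that proof. The second term is the bound of Cai and Zhou (2016), for $\mu=0$. By (2.1) and boundedness, the error per entry is then $O(\psi_F\log d)$.

Besides Chernoff bounds, we use two standard facts.

- If $h$ is $a$-Lipschitz and $G$ is a standard Gaussian vector, each tail of $h(G)-\mathbb Eh(G)$ at level $x$ is at most $\exp(-x^2/(2a^2))$.
- By Grothendieck's inequality, $\langle W,M\rangle\le2\|M\|_{\max}\max_{x,y\in\{\pm1\}^d}x^TWy$.

## 3 Construction

The signal will lie on rarely sampled entries. To recover it, the penalty must be nearly flat over many possible signals. By symmetry and convexity, it is then nearly flat on averages of these signals moved to other rows. We sample those rows heavily, in a pattern on which the averages can fit the noise.

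### 3.1 Sampling Distribution and Target

Put $\eta=10^{-5}$. Let $c_0\le\eta/8$ be a small absolute constant and $C_0$ a large one. The construction has two parameters, a real number $s$ and an integer $B\ge1$. We assume
$$
\nu,L\ge2,\quad n\le c_0\nu d^2,\quad C_0\log d\le s\le c_0\nu L,\quad Bs^2\varepsilon\le\tfrac12,\quad Bs\nu\varepsilon\le1. \tag{3.1}
$$
Rounding $s$ down changes only constants, so we take $s$ to be a power of two. The conditions imply $C_0\log d\le s\le c_0d$. Hence $d$ and $s$ exceed any fixed constant once $C_0$ is large.

Set $m=s\lfloor\eta\nu d^2/(2n)\rfloor$. By (3.1),
$$
\frac{\eta s\nu d^2}{4n}\le m\le\frac{\eta s\nu d^2}{2n},
\qquad rm\le\frac{\eta d}{2B}. \tag{3.2}
$$
Choose disjoint sets of rows $A_0,A_1,\dots,A_B$, each divided into $r$ *groups* of $m$ rows. Divide each group into $m/s$ *segments* of $s$ rows. These sets occupy at most $d/2$ rows in total.

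Choose a set $J$ of $q$ columns, where $d/4\le q\le d/2$ and $q$ is a multiple of $m/s$. Put $p=rq$, so that $rd/4\le p\le rd/2$.

For $b\ge1$, define a set of positions $E_b\subset A_b\times J$ as follows. Within each group, assign one segment to each column of $J$, using all segments equally often. The set $E_b$ contains the positions where a column meets its assigned segments. Thus $|E_b|=sp$, and each row of $A_b$ contains $sq/m$ positions of $E_b$. Finally, let $E_0$ match the rows of $A_0$ to distinct columns outside $J$.

The distribution $\Pi$ is a mixture of three components.

1. The *floor* gives mass $1/(\nu d^2)$ to every position.
2. The *extra* component gives mass $s/n$ to each position of $E=E_1\cup\dots\cup E_B$, and mass $s^2q/(mn)$ to each position of $E_0$.
3. The remaining mass is uniform on the rows outside $A_0\cup\dots\cup A_B$.

We label each sample by the component that generated it.

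Let $G^0\in\mathbb R^{[r]\times J}$ have independent standard Gaussian entries, independent of the positions and noise. Set $M^0_{ij}=\operatorname{sign}(G^0_{kj})$ if $j\in J$ and row $i$ lies in the $k$-th group of $A_0$. Set all other entries to zero. Then $M^0\in\mathcal M_r$, and $M^0$ vanishes on $E_0\cup E$.

**Lemma 3.1.** *The distribution $\Pi$ is well defined and belongs to $\mathcal S(\nu,L)$. All rows of $A_0\cup\dots\cup A_B$ have the same marginal probability.*

*Proof.* The floor has mass at most $1/2$. The extra mass is $(B+1)s^2p/n\le Bs^2\varepsilon\le1/2$. Every row of $A_0\cup\dots\cup A_B$ receives the same extra mass, namely
$$
\frac{s^2q}{mn}\le\frac{2s}{\eta\nu d}\le\frac{L}{4d}.
$$
Its marginal is therefore at most $L/d$. Every other row has marginal at most $2/d$.

A column receives at most $1/d$ from the first and third components together. Its extra mass is $Brs^2/n\le1/(2d)$ if it lies in $J$, and at most $L/(4d)$ otherwise. ∎

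### 3.2 A Typical Event

Let $N_e$ be the number of extra samples at $e$, and write the sum of their noise variables as $\sqrt{N_e}\,z_e$, with $z_e=0$ if $N_e=0$. Given all positions and labels, the $z_e$ with $N_e>0$ are independent standard Gaussians. For $0\le b\le B$, define
$$
g_b(M)=\sum_{e\in E_b}\Big(\sqrt{N_e}\,z_eM_e-\frac12N_eM_e^2\Big).
$$
This is the amount by which $M$ reduces the loss on the extra samples in $A_b$, compared with the zero matrix. These samples are pure noise. For $b\ge1$, let $\mathcal T_b$ index the floor samples in the rows $A_0\cup A_b$.

**Lemma 3.2.** *The following event $\mathcal E$ has probability at least $1-1/(2d)$.*

*(a) We have $|N_e-s|\le\eta s$ for all $e\in E$. The intersection of any group with any column holds at most $\eta s$ floor samples.*

*(b) For all $b\ge1$, $\sum_{t\in\mathcal T_b}Y_t^2\le48\eta sp$ and $\sum_{e\in E_b}z_e^2\le4sp$. Also $\sup_Mg_0(M)\le\eta sp$.*

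*(c) We have $\|G^0\|_1\ge0.78p$ and $\|G^0\|_F\le1.04\sqrt p$.*

*(d) For all $M$, $\sum_{e\in E}\sqrt{N_e}\,z_eM_e\le7s\sqrt{Bpd}\,\|M\|_{\max}$.*

*Proof.* The counts in (a) are binomial, with means $s$ and $nm/(\nu d^2)\le\eta s/2$ respectively. Since $s$ is at least a large multiple of $\log d$, Chernoff bounds give (a) with probability at least $1-d^{-2}$. Condition on positions and labels satisfying (a).

For (b), use $\mathbb P(\chi^2_k>2K)\le\exp(-K/8)$ for $k\le K$. We have $|\mathcal T_b|\le2\eta srd\le8\eta sp$ and $Y_t^2\le2+2\xi_t^2$, which gives the first bound. The second follows from $|E_b|=sp$. For the third, note that $g_0\le\frac12\sum_{e\in E_0}z_e^2$ and $|E_0|=rm\le\eta sp$.

Part (c) follows from Gaussian concentration and $\sqrt{2/\pi}>0.79$.

For (d), fix sign vectors $x,y$. The sum $\sum_{(i,j)\in E}\sqrt{N_{ij}}\,z_{ij}x_iy_j$ is centered Gaussian with variance at most $2Bs^2p$. All $4^d$ such sums are at most $s\sqrt{12Bpd}$, except with probability $4^d\exp(-3d)$. Grothendieck's inequality gives (d).

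Since $B\le d$, the failure probabilities in (b)–(d) have a sum that is exponentially small in $d$. ∎

### 3.3 Accuracy Forces Overfitting

For a matrix $M$, let $w(M)\in\mathbb R^{r\times d}$ have as its $k$-th row the average of the rows of $M$ in the $k$-th group of $A_0$. The map $w$ is linear and satisfies $\|w(M)\|_F^2\le\|M\|_F^2/m$. We regard arrays indexed by $[r]\times J$ as $r\times d$ matrices by adding zeros. Thus $w(M^0)=\operatorname{sign}(G^0)$.

Let $H\in\{\pm1\}^{s\times s}$ be a Hadamard matrix, so that $H^TH=sI$.

**Lemma 3.3.** *Fix $b\ge1$. Let $\Psi$ be convex and invariant under signed permutations of the rows $A_0\cup A_b$. Given matrices $M^1,\dots,M^s$ and $\theta\in[0,1]$, there is a matrix $M'$ with $\Psi(M')\le\max_l\Psi(M^l)$ that vanishes on the rows $A_0$ and satisfies*
$$
M'_{ij}=\frac\theta s\sum_{l=1}^sH_{ul}\,w(M^l)_{kj} \tag{3.3}
$$
*whenever $i$ is the $u$-th row of a segment in the $k$-th group of $A_b$.*

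*Proof.* A convex combination of signed permutations of these rows cannot increase $\Psi$. Such combinations include averaging the rows within a group and multiplying rows by numbers in $[-1,1]$.

For each $M^l$, set the rows $A_b$ to zero, average within each group of $A_0$, and exchange $A_0$ with $A_b$ group by group. Then multiply the $u$-th row of every segment of $A_b$ by $\theta H_{ul}$. Let $M'$ be the average of the $s$ resulting matrices. ∎

**Proposition 3.4.** *Fix a symmetric penalty $\Phi$ and $b\ge1$. The probability that $\mathcal E$ occurs and some near-minimizer $\widehat M$ satisfies*
$$
\|\widehat M-M^0\|_F^2\le mp/16\qquad\text{and}\qquad g_b(\widehat M)\le\eta sp \tag{3.4}
$$
*is at most $\exp(-p/512)$.*

*Proof.* Condition on all positions and labels, which we may assume satisfy Lemma 3.2(a). Condition also on the noise of all samples outside the rows $A_0\cup A_b$.

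Let $\Psi$ be $\Phi$ plus the terms of the loss in (2.2) from those outside samples. Since $M^0$ vanishes there, $\Psi$ is now fixed. It is convex, and by Lemma 3.1 it has the invariance required in Lemma 3.3. Up to a constant independent of $M$, the objective is
$$
\widetilde F=\Psi+f-g_0-g_b,\qquad f(M)=\frac12\sum_{t\in\mathcal T_b}(Y_t-M_{e_t})^2.
$$
Put $\Psi_*=\inf\Psi$, and define
$$
\mathcal C=\{M:\Psi(M)\le\Psi_*+27\eta sp,\ \|w(M)\|_F^2\le4p\},
\qquad
S(G)=\sup_{M\in\mathcal C}\langle G,w(M)\rangle.
$$
Setting the rows $A_0\cup A_b$ to zero does not increase $\Psi$. Hence $\Psi_*$ is approached by matrices vanishing on those rows, and $\mathcal C$ is nonempty. The function $S$ is fixed under our conditioning and is $2\sqrt p$-Lipschitz.

*Step 1: an accurate near-minimizer makes $S(G^0)$ large.* Suppose that $\mathcal E$ and (3.4) hold. Matrices vanishing on the rows $A_0\cup A_b$ show that
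$$
\inf\widetilde F\le\Psi_*+f(0)\le\Psi_*+24\eta sp.
$$
Since $f\ge0$ and $\eta sp\ge1$,
$$
\Psi(\widehat M)\le\inf\widetilde F+1+g_0(\widehat M)+g_b(\widehat M)\le\Psi_*+27\eta sp.
$$
Also $\|w(\widehat M)-\operatorname{sign}(G^0)\|_F\le\sqrt p/4$. Therefore $\widehat M\in\mathcal C$, and Lemma 3.2(c) gives
$$
S(G^0)\ge\|G^0\|_1-\tfrac14\sqrt p\,\|G^0\|_F\ge p/2.
$$

*Step 2: transfer to the noise.* For $k\in[r]$ and $j\in J$, let $z_{kj1},\dots,z_{kjs}$ be the variables $z_e$ on the segment assigned to column $j$ in the $k$-th group of $A_b$. Define
$$
G^l_{kj}=s^{-1/2}\sum_{u=1}^sH_{ul}z_{kju},\qquad l\in[s].
$$
Under our conditioning, $G^0,G^1,\dots,G^s$ are independent standard Gaussian arrays.

If $\mathbb ES(G^0)\le3p/8$, then $S(G^0)\ge p/2$ has probability at most $\exp(-p/512)$. Otherwise, $s^{-1}\sum_{l=1}^sS(G^l)\le p/4$ has probability at most $\exp(-p/512)$. In either case, outside an event of that probability,
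$$
S(G^0)\ge p/2\quad\Longrightarrow\quad\sum_{l=1}^sS(G^l)>sp/4. \tag{3.5}
$$
It remains to show that $\mathcal E$, (3.4) and (3.5) are incompatible.

*Step 3: a better competitor.* If all three hold, there are $M^1,\dots,M^s\in\mathcal C$ with $\sum_l\langle G^l,w(M^l)\rangle\ge sp/4$. Take $M'$ from Lemma 3.3 with $\theta=1/32$. By (3.3) and $H^TH=sI$,
$$
\sum_{e\in E_b}z_eM'_e=\frac\theta{\sqrt s}\sum_l\langle G^l,w(M^l)\rangle\ge\frac{\theta\sqrt s\,p}{4},
$$
$$
\sum_{e\in E_b}(M'_e)^2\le\frac{\theta^2}{s}\sum_l\|w(M^l)\|_F^2\le4\theta^2p.
$$
On $E_b$ we have $|\sqrt{N_e}-\sqrt s|\le\eta\sqrt s$ and $N_e\le2s$. Cauchy–Schwarz and Lemma 3.2(b) yield
$$
g_b(M')\ge\big(\theta/4-4\eta\theta-4\theta^2\big)sp\ge(1/256-\eta)sp.
$$

For a row $i$ in the $k$-th group of $A_b$, (3.3) also gives $(M'_{ij})^2\le\theta^2s^{-1}\sum_lw(M^l)_{kj}^2$. By Lemma 3.2(a), it follows that $\sum_{t\in\mathcal T_b}(M'_{e_t})^2\le4\theta^2\eta sp$. Hence
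$$
f(M')\le\sum_{t\in\mathcal T_b}\big(Y_t^2+(M'_{e_t})^2\big)\le49\eta sp.
$$
Since $g_0(M')=0$ and $\Psi(M')\le\Psi_*+27\eta sp$, we obtain
$$
\widetilde F(M')\le\Psi_*+(77\eta-1/256)sp.
$$
On the other hand, $\widetilde F(\widehat M)\ge\Psi_*-2\eta sp$. Thus
$$
\widetilde F(\widehat M)-\widetilde F(M')\ge(1/256-79\eta)sp>1,
$$
which contradicts near-minimality. ∎

## 4 Theoretical Properties

We first state the trade-off produced by the construction. In this section, probabilities include the random choice of $M^0$. Families of penalties are fixed in advance, but a member may be selected using the data, or even using $M^0$.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Under (3.1), there exist $\Pi\in\mathcal S(\nu,L)$ and a random $M^0\in\mathcal M_r$ such that the following holds for every family of at most $\exp(c_0rd)$ symmetric penalties. With probability at least $1-1/d$, every near-minimizer $\widehat M$ for every member of the family satisfies either*
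$$
d^{-2}\|\widehat M-M^0\|_F^2\ge c_0s\nu\varepsilon, \tag{4.1}
$$
*or both of*
$$
\|\widehat M-M^0\|_\Pi^2\ge c_0Bs\varepsilon,
\qquad
\|\widehat M\|_{\max}\ge c_0\sqrt{Br}. \tag{4.2}
$$

*Proof.* Use the construction of Section 3. Apply Lemma 3.2, and apply Proposition 3.4 to every penalty and every $b\in[B]$. The total failure probability is at most
$$
\frac1{2d}+d\exp\big(c_0rd-rd/2048\big)\le\frac1d.
$$

If $\|\widehat M-M^0\|_F^2>mp/16$, then (4.1) holds, because (3.2) gives $mp/(16d^2)\ge\eta s\nu\varepsilon/256$.

Otherwise $g_b(\widehat M)>\eta sp$ for every $b\in[B]$. Summing and dropping the quadratic terms gives
$$
\sum_{e\in E}\sqrt{N_e}\,z_e\widehat M_e>\eta Bsp. \tag{4.3}
$$
Lemma 3.2(d) now implies $\|\widehat M\|_{\max}\ge\eta\sqrt{Br}/14$.

By Cauchy–Schwarz, the left side of (4.3) is also at most $(4Bsp)^{1/2}(2s\sum_{e\in E}\widehat M_e^2)^{1/2}$. On $E$ we have $M^0_e=0$ and $\pi_e\ge s/n$. Therefore
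$$
\|\widehat M-M^0\|_\Pi^2\ge\frac sn\sum_{e\in E}\widehat M_e^2\ge\frac{\eta^2Bsp}{8n}\ge\frac{\eta^2Bs\varepsilon}{32}.
$$
This proves (4.2) for small $c_0$. ∎

Taking $B$ to be a large constant gives our main result.

**Theorem 4.2.** *For every $\kappa\ge1$ there are $c,C>0$, depending only on $\kappa$, with the following property. Suppose that*
$$
\nu,L\ge2,\qquad \nu L\ge C\log d,\qquad Crd\log^2d\le n\le cd^2.
$$
*Then there exist $\Pi\in\mathcal S(\nu,L)$ and a random $M^0\in\mathcal M_r$ such that, for every family of at most $\exp(crd)$ symmetric penalties, the following hold with probability at least $1-1/d$.*

*(i) Every near-minimizer for a member of the family satisfies*
$$
\|\widehat M-M^0\|_\Pi^2\ge c\psi_P.
$$

*(ii) Every such near-minimizer with $\|\widehat M\|_{\max}\le\kappa\sqrt r$, or with $\|\widehat M-M^0\|_\Pi^2\le\kappa\psi_P$, satisfies*
$$
d^{-2}\|\widehat M-M^0\|_F^2\ge c\psi_F.
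$$

*Proof.* Fix an integer $B\ge1/c_0$ with $c_0\sqrt{c_0B}>\kappa$. Set
$$
s=\sqrt{c_0/B}\,\min\{\nu L,\varepsilon^{-1/2}\},
\qquad
\nu'=\min\{\nu,(c_0B\varepsilon)^{-1/2}\}.
$$
For large $C$, we have $\nu'\ge2$ and $s\ge C_0\log d$. The definitions also give
$$
s\le c_0\nu'L,\qquad Bs^2\varepsilon\le c_0,\qquad Bs\nu'\varepsilon\le1.
$$
Thus, for $c\le c_0$, Theorem 4.1 applies with $\nu'$ in place of $\nu$. Its distribution lies in $\mathcal S(\nu',L)\subset\mathcal S(\nu,L)$.

Note that $s\varepsilon=\sqrt{c_0/B}\,\psi_P$. If (4.2) holds, the prediction error exceeds $\kappa\psi_P$ and the max-norm exceeds $\kappa\sqrt r$. Then (i) holds and (ii) is vacuous.

If (4.1) holds, then (2.1) with $\nu'$ gives prediction error at least $c_0s\varepsilon$, proving (i). Moreover, $\nu'\ge(c_0B)^{-1/2}\min\{\nu,\varepsilon^{-1/2}\}$. Consequently
$$
d^{-2}\|\widehat M-M^0\|_F^2\ge\frac{c_0}{B}\,\psi_P\min\{\nu,\varepsilon^{-1/2}\}=\frac{c_0}{B}\,\psi_F,
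$$
which proves (ii). ∎

**Remark 4.3.** By (2.3), the hybrid estimator has the best worst-case prediction rate among all symmetric convex penalties in this range, up to $\log d$. With $R=\sqrt r$, the same holds for its error per entry among estimates of max-norm $O(\sqrt r)$. When $\nu L\ge\sqrt{n/(rd)}$, the upper and lower bounds match up to constants. In particular, none of the factor $\nu^2$, the factor $L$, or the slow rate in Theorem 4.1 of Fang et al. (2018) is an artifact of their proof.

**Remark 4.4.** Take $\nu=2$, $L=s/(2c_0)$ and $B=\lfloor1/(2s^2\varepsilon)\rfloor$ in Theorem 4.1, where $n\le c_0d^2$ and $C_0\log d\le s\le(2\varepsilon)^{-1/2}$. On the resulting instance, with high probability,
$$
d^{-2}\|\widehat M-M^0\|_F^2<c_0s\varepsilon
\quad\Longrightarrow\quad
\|\widehat M-M^0\|_\Pi^2\gtrsim\frac1s
\ \text{ and }\
\|\widehat M\|_{\max}\gtrsim\frac1s\sqrt{\frac nd}.
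$$
So if a symmetric convex penalty always has error per entry within logarithmic factors of $rd/n$, its worst-case prediction error can decay at most polylogarithmically.

## 5 An Interpolating Estimator

We now show that Theorem 4.2(ii) fails without a condition on $\widehat M$. The penalty below is related to maximum entropy on the mean (Gamboa and Gassiat, 1997). Its analysis uses a classical square-root likelihood-ratio bound, as in Barron and Cover (1991).

For $|x|\le1$ and $|a|<1$, let
$$
\operatorname{kl}(x,a)=\frac{1+x}2\log\frac{1+x}{1+a}+\frac{1-x}2\log\frac{1-x}{1-a}.
$$
Put $T=4+4\sqrt{8\log d}$ and $D(X,M)=\sum_e\operatorname{kl}(X_e/T,M_e/T)$. For $\|X\|_\infty\le T$, define
$$
\Phi_0(X)=\min\Big\{\sum_l\rho_lD(X^l,M^l):\ X=\sum_l\rho_lX^l,\ \|X^l\|_\infty\le T,\ M^l\in\mathcal M_r\Big\}, \tag{5.1}
$$
where $\rho$ ranges over finite probability vectors. Set $\Phi_0=\infty$ elsewhere.

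This is the convex envelope of the continuous function $X\mapsto\min_{M\in\mathcal M_r}D(X,M)$ on a cube. By Carathéodory's theorem and compactness, the minimum is attained and $\Phi_0$ is lower semicontinuous. It is invariant under all signed permutations of rows and columns, and it depends only on $d$ and $r$.

**Theorem 5.1.** *Let $n\le d^2$ and $M^0\in\mathcal M_r$, and suppose that $\pi_e\ge1/(\nu d^2)$ for all $e$. With probability at least $1-3d^{-2}$, every exact minimizer $\widehat X$ of (2.2) with $\Phi=\Phi_0/n$ satisfies*
$$
d^{-2}\|\widehat X-M^0\|_F^2\le C\Big(\frac{\nu rd\log^3d}{n}+\frac{n\log d}{d^2}\Big),
$$
*where $C$ is an absolute constant.*

*Proof.* In this proof, $N_e$ counts all samples at $e$, and $\Omega=\{e:N_e>0\}$. For $e\in\Omega$, write the average observation as $\bar Y_e=M^0_e+N_e^{-1/2}z_e$. With probability at least $1-2d^{-2}$,
$$
\max_{e\in\Omega}|z_e|\le\sqrt{8\log d}. \tag{5.2}
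$$
Put $y_e=\bar Y_e/T$ and $a_e=M^0_e/T$. Let $\zeta_e=y_e-a_e$ if $e\in\Omega$ and $|z_e|\le\sqrt{8\log d}$, and let $\zeta_e=0$ otherwise. For $M\in\mathcal M_r$, define
$$
u_e(M)=\frac{(M_e/T-a_e)\zeta_e}{1-a_e^2},
\qquad
\Lambda(M)=\sum_e\log\big(1+u_e(M)\big).
$$
Our choice of $T$ ensures $|u_e(M)|\le1/2$. Let $\mathcal L=\{e:\pi_e\le1/n\}$, whose complement has at most $n$ elements, and set
$$
Q(M)=\frac{n}{40T^4\nu d^2}\sum_{e\in\mathcal L}(M_e-M^0_e)^2.
$$

*Step 1: a uniform bound.* We claim that, with probability at least $1-d^{-2}$,
$$
Q(M)+\tfrac12\Lambda(M)\le Crd\log d\qquad\text{for all }M\in\mathcal M_r. \tag{5.3}
$$
First let the sample size be Poisson with mean $n$. For fixed $M$, the variables $u_e=u_e(M)$ are then independent and symmetric. The inequality $\frac12(\sqrt{1+u}+\sqrt{1-u})\le1-u^2/8$ gives
$$
\mathbb E\sqrt{1+u_e}\le\exp(-\mathbb Eu_e^2/8).
$$
For $e\in\mathcal L$, we have $\mathbb P(N_e=1)\ge n/(3\nu d^2)$. A standard Gaussian $z$ satisfies $\mathbb E[z^2;|z|\le2]>0.7$. Hence, for these positions,
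$$
\mathbb Eu_e^2\ge\frac{0.7\,n\,(M_e-M^0_e)^2}{3T^4\nu d^2}.
$$
Multiplying over $e$ gives $\mathbb E\exp(\Lambda(M)/2)\le\exp(-Q(M))$.

The Poisson sample size equals $n$ with probability at least $1/(3\sqrt n)$. Markov's inequality therefore gives, in the original model,
$$
\mathbb P\big(Q(M)+\Lambda(M)/2>x\big)\le3\sqrt n\exp(-x).
$$
By the singular value decomposition, every $M\in\mathcal M_r$ has $d\times r$ factors with entries bounded by $\sqrt d$. Rounding the factors shows that $\mathcal M_r$ contains a $d^{-2}$-net in $\|\cdot\|_\infty$ of size $\exp(O(rd\log d))$. Both $Q$ and $\Lambda$ are $n$-Lipschitz on $\mathcal M_r$ in this norm. A union bound proves (5.3).

*Step 2: the optimality inequality.* Assume (5.2) and (5.3). Take an optimal representation $(\rho_l,X^l,M^l)$ of $\widehat X$ in (5.1), with all $\rho_l>0$.

For $e\notin\Omega$ we must have $X^l_e=M^l_e$. Otherwise, making this replacement would reduce the penalty and leave the loss unchanged. Thus $\widehat X$ agrees outside $\Omega$ with $\bar M=\sum_l\rho_lM^l$.

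Convex duality for a random sign of mean $a$ gives
$$
\operatorname{kl}(x,a)\ge vx-\log(\cosh v+a\sinh v),
$$
with equality at $v=\operatorname{artanh}x-\operatorname{artanh}a$. For $e\in\Omega$, choose $v_e=\operatorname{artanh}y_e-\operatorname{artanh}a_e$. Since $|y_e|,|a_e|\le1/4$, we have $|v_e|\le1$. Using $\tanh v_e=(y_e-a_e)/(1-y_ea_e)$, we find
$$
\frac{\cosh v_e+(M_e/T)\sinh v_e}{\cosh v_e+a_e\sinh v_e}=1+u_e(M).
$$
It follows that
$$
\operatorname{kl}(x,M_e/T)\ge\operatorname{kl}(y_e,a_e)+v_e(x-y_e)-\log\big(1+u_e(M)\big).
$$
Put $D_0=\sum_{e\in\Omega}\operatorname{kl}(y_e,a_e)$ and $\delta_e=\widehat X_e-\bar Y_e$. Summing over $e\in\Omega$ and averaging over $l$ yields
$$
\Phi_0(\widehat X)\ge D_0+\frac1T\sum_{e\in\Omega}v_e\delta_e-\sum_l\rho_l\Lambda(M^l). \tag{5.4}
$$

The matrix equal to $\bar Y$ on $\Omega$ and to $M^0$ elsewhere has $\Phi_0\le D_0$. Comparing it with $\widehat X$ gives
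$$
\frac n2\sum_{e\in\Omega}N_e\delta_e^2+\Phi_0(\widehat X)\le D_0. \tag{5.5}
$$
For each of the at most $n$ observed positions, $nN_e\delta_e^2/2+v_e\delta_e/T\ge-1/(2n)$. Therefore (5.4) and (5.5) imply
$$
\sum_l\rho_l\Lambda(M^l)\ge-\tfrac12.
$$

*Step 3: the error bound.* By (5.3) and the convexity of $Q$,
$$
Q(\bar M)\le\sum_l\rho_lQ(M^l)\lesssim rd\log d.
$$
Hence the positions in $\mathcal L\setminus\Omega$ contribute $O(T^4\nu rd\log d/n)$ to the error per entry. There are at most $2n$ other positions, each with squared error at most $(T+1)^2$. Since $T^2\asymp\log d$, the theorem follows. ∎

**Remark 5.2.** For $n\le d^{3/2}$, the bound is $O(\nu rd\log^3d/n)$. For bounded $\nu$, this matches the minimax lower bound of Koltchinskii et al. (2011) up to logarithms. For example, take $r=1$, $\nu=2$ and $n=d^{3/2}$, with no restriction on the marginals. The hybrid estimator with $R=1$ and the best $\mu$ has worst-case error per entry of order $d^{-1/4}$, whereas $\widehat X$ has error $O(d^{-1/2}\log^3d)$.

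Since $D_0\le n$, (5.5) also gives $\sum_{e\in\Omega}N_e(\widehat X_e-\bar Y_e)^2\le2$. Thus $\widehat X$ nearly interpolates the averaged observations, in agreement with Remark 4.4.

## 6 Conclusions

In the range of Theorem 4.2, no symmetric convex penalty improves the worst-case prediction error of the hybrid estimator by more than a logarithmic factor. Its error per entry is likewise optimal among estimates of max-norm $O(\sqrt r)$. A polynomial improvement in the latter error is possible, but it requires a large max-norm and a worse prediction error.

Our lower bounds do not cover penalties or loss weights constructed from the observed pattern, such as empirical marginal weights or the reweighting of Cheng and Ge (2018). They also leave open the error per entry of hybrid tunings that have both a large max-norm and suboptimal prediction error. We do not know whether an efficiently computable symmetric penalty can replace (5.1).

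## Appendix A Extensions

We extend Theorem 4.2 to all values of the hybrid estimator's tuning parameters. For $\lambda,\mu\ge0$ and $R\in[0,\infty]$, consider either of the penalties
$$
\lambda\|M\|_{\max}+\mu\|M\|_*,
\qquad
\min\{\lambda\|\operatorname{diag}Z\|_\infty+\mu\operatorname{tr}Z:\ Z\succeq0,\ Z^{12}=M\}, \tag{A.1}
$$
subject to $\|M\|_\infty\le1$ and $\|M\|_{\max}\le R$. Here $Z$ is $2d\times2d$, and $Z^{12}$ is its upper right block.

After rescaling the parameters, the first family contains the penalized and constrained estimators of Fang et al. (2018). The second contains the semidefinite program solved by their Algorithm 1. Both families consist of symmetric penalties.

**Corollary A.1.** *Under the assumptions of Theorem 4.2, with $C$ large enough, there exist $\Pi\in\mathcal S(\nu,L)$ and a fixed $M^0\in\mathcal M_r$ with the following property. With probability at least $1-2/d$, conclusions (i) and (ii) hold simultaneously for all exact minimizers with either penalty in (A.1) and all $(\lambda,\mu,R)$.*

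*Proof.* With probability at least $1-\exp(-n/2)$, we have $\sum_t|Y_t|\le3n$. We work on this event.

Since $\|M\|_\infty\le1$ implies $\|M\|_{\max}\le\sqrt d$, we may assume $R\le\sqrt d$. Both penalties are at least $\max(\lambda,\mu)\|M\|_\infty$. If $\max(\lambda,\mu)>3n$, the only minimizer is therefore zero, which is also the minimizer for $R=0$. So we may assume $\lambda,\mu\le3n$.

Round $(\lambda,\mu,R)$ up to multiples $(\lambda',\mu',R')$ of $\gamma=d^{-4}$. For $\|M\|_\infty\le1$, a balanced max-norm factorization gives a feasible $Z$ in (A.1) with diagonal entries at most $\sqrt d$. Comparing with it shows that an optimal $Z$ can be taken with diagonal entries at most $2d^{3/2}$ and trace at most $4d^{5/2}$. Also $\|M\|_*\le d^{3/2}$. Thus rounding $\lambda$ and $\mu$ raises either expression in (A.1) by at most $6d^{5/2}\gamma$.

Suppose that $M$ is feasible for $R'>0$. Then $(R/R')M$ is feasible for $R$, has no larger penalty, and differs from $M$ by at most $\gamma$ in each entry. Its loss differs by at most $4n\gamma$. The case $R'=0$ is trivial.

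For large $d$, we have $(6d^{5/2}+4n)\gamma\le1$. Every exact minimizer is therefore a near-minimizer for a rounded penalty. There are only $d^{O(1)}\le\exp(crd)$ rounded penalties, so Theorem 4.2 applies to all of them at once. Averaging over the random target gives a fixed $M^0$ with the stated probability. ∎
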